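\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\operatorname{err}}
\title{Full Identification of Operator Fractional Brownian Motion in Any Dimension: Minimax Rates for the Mixing and Hurst Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operator fractional Brownian motion (OfBm) models multivariate data as an unknown mixture of correlated self-similar sources. Its full identification by non-linear wavelet regression is known to be consistent and asymptotically normal in fixed dimension, provided that identifiability, non-vanishing and rank conditions hold. This contribution removes these three conditions for a modified regression and determines the accuracy achievable with $P$ components and $N$ samples. When the Hurst eigenvalues are $g$ apart, recovering the mixing matrix takes $N\asymp g^{-2P}$ samples for fixed $P$, and $\log N\asymp\log^2(1/g)$ once $P\ge\log(1/g)$. In particular, no sample size polynomial in $P$ suffices to demix correlated sources in the worst case. By contrast, the whole Hurst matrix can be estimated consistently in operator norm, with no separation at all, if and only if $P/N\to0$. One estimator attains these rates and is asymptotically normal whenever the eigenvalues are distinct. The proofs rest on a sharp stability inequality for the wavelet spectrum, with constants free of the dimension.
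\end{abstract}

\section{Introduction}

\noindent{\bf Multivariate self-similarity.} Many systems produce several scale-free signals at once, and the sensors record mixtures of them. The Gaussian reference model for this situation is OfBm \cite{DP11,DP12}, a process $Y$ with stationary increments such that
\[
\{Y(at)\}_{t\in\R}\stackrel{fdd}{=}\{a^HY(t)\}_{t\in\R},\qquad a>0 .
\]
When the Hurst matrix is $H=W\diag(h_1,\dots,h_P)W^{-1}$, the entries of $W^{-1}Y$ are correlated fractional Brownian motions, called the sources. Full identification means estimating not only the Hurst eigenvalues $h_p$, but also the mixing matrix $W$ and the covariance parameters.\\

\noindent{\bf Identification of OfBm.} The case without mixing is treated in \cite{AC}. Wavelet eigenvalue regression \cite{AD1,AD2} estimates the $h_p$ in fixed dimension, and also $W$ when it is orthogonal. A general $W$ is recovered in \cite{ADL} for independent sources. In growing dimension, the available results concern a fixed number of exponents hidden in noise \cite{ABDW}, or the distribution of the exponents of independent sources \cite{ADOW}.

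The closest work is that of Frecon, Didier, Pustelnik and Abry \cite{FDPA}, who allow both mixing and correlation. They fit all parameters to the wavelet spectrum and prove consistency and asymptotic normality for fixed $P$. Their theorems assume that the spectrum identifies the parameter, that none of its entries vanishes, and that its derivative has full rank (conditions ii), iii) and v) in \cite[Section 5]{FDPA}). Their results are pointwise, and do not describe how the error depends on $P$ or on the spacing of the $h_p$. We are not aware of a published minimax rate for the mixing matrix of correlated sources, even for $P=2$.\\

\noindent{\bf Goals, contributions and outline.} The model is set out in Section~\ref{s:model}. Section~\ref{s:wav} states a stability inequality which proves identifiability and the rank condition, and quantifies both. The estimator is defined in Section~\ref{s:est}. Section~\ref{s:asy} gives upper and lower risk bounds in terms of $P$, $N$ and the spacing, first for the mixing matrix and then for the Hurst matrix without separation. It also establishes asymptotic normality and analyzes a convex alternative to global search. All proofs are in the appendices.

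\section{Operator fractional Brownian motion}\label{s:model}

\subsection{Definitions}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $X^*$ for the adjoint, and $[X,Z]=XZ-ZX$. A time reversible OfBm with parameter $\Theta=(H,Q)$ is the centered $\R^P$-valued Gaussian process with covariance \cite{DP11}
\[
\E Y(s)Y(t)^*=\int_\R(e^{is\xi}-1)(e^{-it\xi}-1)\,|\xi|^{-H}Q|\xi|^{-H^*}\frac{d\xi}{|\xi|},
\]
where $Q$ is real, symmetric and positive definite. Put $\|\Theta-\Theta'\|=\|H-H'\|+\|Q-Q'\|$.

\subsection{Parametrization}

Fix $\kappa\ge4$. Let $\Xi_P$ be the compact set of pairs $(H,Q)$ such that $H=W\diag(h_1,\dots,h_P)W^{-1}$ with $W$ real and
\begin{equation}\label{e:class}
\kappa^{-1}\le h_1\le\dots\le h_P\le1-\kappa^{-1},\qquad \|W\|,\ \|W^{-1}\|,\ \|Q\|,\ \|Q^{-1}\|\le\kappa .
\end{equation}
This is the mixing model of \cite[Section 2]{FDPA} in dimension $P$, with compactness made quantitative. Let $\gap(H)=\min_p(h_{p+1}-h_p)$, with $\gap(H)=0$ if $P=1$, and set
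\[
\Xi_P(g)=\{\Theta\in\Xi_P:\gap(H)\ge g\}.
\]
The columns $w_p$ of $W$ are determined up to scalars when the gap is positive. The error on $W$ is therefore measured by
\[
\err(W',W)=\max_p\sin\angle(w'_p,w_p).
\]

\section{Wavelet analysis of OfBm}\label{s:wav}

\subsection{Wavelet spectrum}

Let $\psi\neq0$ be a finite signed measure on $[0,L]$, $L\in\mathbb N$, with $\int\psi(dt)=\int t\,\psi(dt)=0$, and define
\[
D(j,k)=\int Y(2^j(t+k))\,\psi(dt),\qquad j\ge0 .
\]
This covers the compactly supported wavelets of \cite{FDPA}. It also covers discrete filters as in \cite{AC}, such as the second difference, which use only the samples $Y(1),\dots,Y(N)$. The wavelet spectrum is
\[
E_j(\Theta)=\E D(j,k)D(j,k)^*=2^{jH}\Gamma2^{jH^*},\qquad
\Gamma=\int|\widehat\psi(\xi)|^2|\xi|^{-H}Q|\xi|^{-H^*}\frac{d\xi}{|\xi|}.
\]
Throughout, positive constants such as $c$ and $C$ depend only on $\kappa$ and $\psi$, and {\em never on $P$, $N$ or $g$}. By \eqref{e:class}, $cI\le\Gamma\le CI$ and $\|E_j(\Theta)\|\le C4^j$.

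\subsection{Identifiability and stability}

For $a,x>0$, let
\[
m_a(P,x)=\max_{1\le k\le P}e^{-ak^2}x^{-k},\qquad
d(\Theta,\Theta')=\sup_{j\ge0}16^{-j}\|E_j(\Theta)-E_j(\Theta')\| .
\]
Note that $x\,m_a(P,x)$ is nonincreasing in $x$ and is at least $e^{-a}$.

\begin{theorem}\label{t:stab}
There are $b,C>0$ such that, for all $P$ and all $\Theta,\Theta'\in\Xi_P$ with $H\ne H'$,
\begin{equation}\label{e:stab}
\|H-H'\|\le C\,x\,m_b(P,x)\,d(\Theta,\Theta'),\qquad x=\max\{\gap(H),\|H-H'\|\}.
\end{equation}
Moreover, $\|Q-Q'\|\le C(\|H-H'\|+d(\Theta,\Theta'))$ for all $\Theta,\Theta'\in\Xi_P$. In particular, the wavelet spectrum identifies $\Theta$ everywhere in $\Xi_P$.
\end{theorem}

\subsection{Empirical wavelet spectrum}

From now on, $N\ge\max(P,L)$. The interval $[0,N]$ provides $n_j=\lfloor2^{-j}N\rfloor-L+1$ coefficients at octave $j$. Let $J$ be the last octave with $n_J\ge1$. For $j\le J$, we have $n_j\ge2^{-j}N/(L+1)$, and we set
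\[
\widehat E_j=\frac1{n_j}\sum_{k=0}^{n_j-1}D(j,k)D(j,k)^* .
\]

\section{Non-linear regression based estimation}\label{s:est}

Consider the two residuals
\[
C_N(\Theta)=\sum_{j=0}^J16^{-2j}\|\widehat E_j-E_j(\Theta)\|_F^2,\qquad
V_N(\Theta)=\max_{0\le j\le J}16^{-j}\|\widehat E_j-E_j(\Theta)\| .
\]
The estimator is any measurable solution of
\begin{equation}\label{e:est}
\widehat\Theta=(\widehat H,\widehat Q)\in\operatorname{argmin}\Big\{C_N(\Theta):\ \Theta\in\Xi_P,\ V_N(\Theta)\le\min_{\Xi_P}V_N+(P/N)^{1/4}\Big\}.
\end{equation}
The columns of $\widehat W$ are eigenvectors of $\widehat H$, ordered by eigenvalue. The criterion of \cite{FDPA} compares logarithms of absolute values of the entries. Comparing the matrices themselves retains the signs and tolerates zero entries. The constraint on $V_N$ is there to handle large $P$. The estimator uses $\kappa$, but no information on the gap.

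\section{Asymptotic theory in arbitrary dimension}\label{s:asy}

The lower bounds below concern all estimators $\widetilde W$, $\widetilde H$ based on $Y(1),\dots,Y(N)$. These include \eqref{e:est} when $\psi$ is a discrete filter. The statements hold for suitable constants $a_1>a_2>0$ and $c,C>0$.

\subsection{Recovery of the mixing matrix}

\begin{theorem}\label{t:mix}
Let $P\ge2$ and $0<g\le c/P$. For every $\Theta\in\Xi_P(g)$,
\[
\E\err(\widehat W,W)\le C\min\Big\{1,\frac{m_{a_2}(P,g)}{\sqrt N}\Big\},\qquad
\E\|\widehat\Theta-\Theta\|\le Cg\,\frac{m_{a_2}(P,g)}{\sqrt N}.
\]
Conversely, for all estimators $\widetilde W$ and $\widetilde H$, both
\[
\sup_{\Xi_P(g)}\E\err(\widetilde W,W)\quad\text{and}\quad g^{-1}\sup_{\Xi_P(g)}\E\|\widetilde H-H\|
\]
are at least $c\min\{1,m_{a_1}(P,g)/\sqrt N\}$.
\end{theorem}

\begin{remark}\label{r:N}
The restriction on $g$ costs only a constant, since every gap is below $1/(P-1)$. The sample size $N_*$ needed to recover $W$ to a small fixed accuracy lies between constant multiples of $m_{a_1}^2$ and $m_{a_2}^2$. Hence, as $g\to0$,
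\[
N_*\asymp g^{-2P}\quad\text{for fixed }P,\qquad\quad \log N_*\asymp\log^2(1/g)\quad\text{for }P\ge\log(1/g).
\]
Even for $g\asymp1/P$, one has $\log N_*\asymp\log^2P$. In the bivariate model of \cite{FDPA}, the minimax error on the mixing directions is of exact order $\min\{1,g^{-2}N^{-1/2}\}$.
\end{remark}

\subsection{Consistency of $\widehat\Theta$ without separation}

Without a gap, $W$ is not identifiable, but $H$ and $Q$ still are. Put
\[
R_a(P,N)=\max_{1\le k\le P}e^{-ak}(P/N)^{1/(2k)} .
\]

\begin{theorem}\label{t:cons}
For every $P\ge1$,
\[
\sup_{\Xi_P}\E\|\widehat\Theta-\Theta\|\le CR_{a_2}(P,N),\qquad
\inf_{\widetilde H}\sup_{\Xi_P}\mathbb P\big(\|\widetilde H-H\|\ge cR_{a_1}(P,N)\big)\ge\tfrac14 .
\]
Thus uniformly consistent estimation of $\Theta$ is possible if and only if $P/N\to0$, and $\widehat\Theta$ achieves it.
\end{theorem}

For fixed $P$ the rate is $N^{-1/(2P)}$. If $N/P\to\infty$ and $P\ge\sqrt{\log(N/P)}$, then $\log(1/R_a)\asymp\sqrt{\log(N/P)}$.

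\subsection{Asymptotic normality of $\widehat\Theta$}

Let $\mathbb H$ be the Hilbert space of sequences $(X_j)_{j\ge0}$ of symmetric matrices with squared norm $\sum_j16^{-2j}\|X_j\|_F^2$, and let $\mathbf E(\Theta)=(E_j(\Theta))_j\in\mathbb H$.

\begin{theorem}\label{t:clt}
Fix $P$. Suppose that the true parameter $\Theta$ satisfies \eqref{e:class} with strict inequalities. Then the derivative $\Lambda$ of $\mathbf E$ at $\Theta$ is injective, and
\[
\sqrt N(\widehat\Theta-\Theta)\stackrel d\to(\Lambda^*\Lambda)^{-1}\Lambda^*\mathbf Z,\qquad N\to\infty .
\]
Here $\mathbf Z=(Z_j)$ is centered Gaussian in $\mathbb H$ and, for $j\le j'$ and $u,v\in\R^P$,
\[
\operatorname{Cov}(u^*Z_ju,v^*Z_{j'}v)=2^{j+1}\sum_{k\in\mathbb Z}\big(u^*\E[D(j,k)D(j',0)^*]v\big)^2 .
\]
\end{theorem}

Every parameter with distinct eigenvalues in $(0,1)$ meets this hypothesis for large $\kappa$. By the delta method, the eigenvalues, the normalized mixing matrix and the source covariance are jointly asymptotically normal, once signs are fixed locally.

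\subsection{A convex alternative}

Problem \eqref{e:est} is non-convex, as is the one solved by Branch \& Bound in \cite{FDPA}. Global search can be avoided at a polynomial cost in sample size.

\begin{proposition}\label{p:sdp}
A semidefinite program of size polynomial in $P$ and $\log N$ yields an estimator $\check H$ such that, for $g>0$ and $\Theta\in\Xi_P(g)$,
\[
\E\|\check H-H\|\le Cg\,m_{a_2}(P,g)\,(P/N)^c .
\]
\end{proposition}

By \eqref{e:vec} below, the eigenvectors of $\check H$ recover $W$ from $N_*^{O(1)}$ samples, with $N_*$ as in Remark~\ref{r:N}.

\section{Conclusion}

In the mixing model, full identification by wavelet regression requires no identifiability, non-vanishing or rank assumption. The Hurst matrix can be learned as soon as $N/P$ is large, whereas separating correlated sources takes, in the worst case, a number of samples that is superpolynomial in $P$. The upper and lower bounds agree up to constant factors for fixed $P$. For growing $P$ they agree up to the value of the constant $a$ in $m_a$ and $R_a$, which is not determined here. Non-real eigenvalues and Jordan blocks, which the conditional statements of \cite{FDPA} formally allow, are not covered. With non-real eigenvalues, $H$ need not be identifiable \cite{DP12}.

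\appendix

\section{Three operator inequalities}

Let $G=V\diag(h_p)V^{-1}$, with $V$ real, $\|V\|,\|V^{-1}\|\le C$ and $h_p\in[0,1]$. Let $S$ and $A$ be the symmetric and skew parts of $G$. On complex matrices, define
\[
\cS X=[X,S],\qquad\cA X=[X,A],\qquad\cD=\cS+\cA .
\]
For real $t$, the map $e^{t\cA}X=e^{-tA}Xe^{tA}$ is an isometry, and $e^{it\cD}X=e^{-itG}Xe^{itG}$ has norm at most a constant $C_0\ge1$. The first lemma is in the spirit of the Landau--Kolmogorov inequalities.

\begin{lemma}\label{l:kol}
There are $a,C>0$ such that, if $\|X\|\le1$,
\[
\|\cA X\|\le C\sup_{k\ge1}e^{-ak}\|\cS\cA^{k-1}X\|^{1/k}.
\]
\end{lemma}

\begin{proof}
Take a matrix $y$, an integer $r\ge2$ and $\tau>0$. Let $F(z)=\sum_{l<r}z^l\cA^ly/l!$. For $t\in[-\tau,\tau]$, Taylor's formula gives $\|F(t)\|\le\|y\|+\tau^r\|\cA^ry\|/r!$. Moreover,
\begin{gather*}
F'-\cD F=-\cS F-z^{r-1}\cA^ry/(r-1)!,\\
F(t+is)=e^{is\cD}F(t)+i\int_0^se^{i(s-u)\cD}(F'-\cD F)(t+iu)\,du .
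\end{gather*}
This bounds $F$ on the disc $|z|\le\tau$. Cauchy's estimate for $F'(0)=\cA y$ yields
\begin{equation}\label{e:kol}
\tau\|\cA y\|\le C_0\Big(\|y\|+\frac{2\tau^r}{(r-1)!}\|\cA^ry\|+\sum_{l<r}\tau^{l+1}\|\cS\cA^ly\|\Big).
\end{equation}

Put $\beta=2eC_0+1$, fix $r$ with $2\beta^r\le(r-1)!$, and let $a=r^{-2}$. Assume $\lambda=\|\cA X\|>0$ and set $v_j=(\lambda/3)^je^{aj^2}$. The ratios $\|\cA^jX\|/v_j$ tend to $0$. They are at most $1$ at $j=0$ and exceed $1$ at $j=1$. So their maximum $B>1$ is attained at some $n\ge1$. With $\omega=(\lambda/3)e^{2an}$,
\[
v_{n+l}=v_n\omega^le^{al^2}\le e\,v_n\omega^l,\qquad-1\le l<r .
\]
Apply \eqref{e:kol} with $y=\cA^{n-1}X$ and $\tau=\beta/\omega$, and multiply by $\omega/v_n$:
\[
\beta B\le2eC_0B+eC_0\sum_{l<r}\beta^{l+1}\frac{\|\cS\cA^{n+l-1}X\|}{v_{n+l}} .
\]
Since $(\beta-2eC_0)B>1$, some $k\ge1$ satisfies $v_k\le C\|\cS\cA^{k-1}X\|$. Take $k$-th roots.
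\end{proof}

\begin{lemma}\label{l:ell}
If $\|\cS e^{t\cA}X\|\le\eta$ for $|t|\le\tau$, then $\|\cA X\|\le C_0\|X\|/\tau+CP\eta$.
\end{lemma}

\begin{proof}
The function $y(t)=e^{t\cA}X$ solves $y'=\cD y-\cS e^{t\cA}X$. In the eigenbasis of $G$, this splits into scalar equations $v'=\mu v+q$ with $\mu$ real and $|q|\le C\eta$. Solve each one with $v(\tau)=0$ if $\mu\ge0$, and with $v(-\tau)=0$ otherwise. Then $|v|\le2\tau\sup|q|$ and $|\mu v|\le\sup|q|$. We obtain a particular solution $y_1$ with $\|y_1\|\le CP\tau\eta$ and $\|y_1'\|\le CP\eta$.

The difference $y_2=y-y_1=e^{t\cD}y_2(0)$ is entire, and $y_2(t+is)=e^{is\cD}y_2(t)$. Hence $\|y_2(z)\|\le C_0(\|X\|+CP\tau\eta)$ for $|z|\le\tau$. Apply Cauchy's estimate to $y_2'(0)$.
\end{proof}

We use Tur\'an's lemma in the following form \cite{Naz}: if $u$ is a linear combination of $n$ exponentials $e^{i\omega t}$ with real frequencies, then $\sup_{[-T,T]}|u|\le(CT)^{n-1}\sup_{[-1,1]}|u|$ for $T\ge1$, with $C$ absolute. The function $e^{tA}Se^{-tA}$ has about $P^2$ frequencies. The next lemma shows that, for commutators, only $P-2$ count. This produces the exact exponent in Theorem~\ref{t:stab}.

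\begin{lemma}\label{l:tur}
Let $P\ge2$, let $K$ be real and skew, and put $S(t)=e^{tA}Se^{-tA}$. If $\|[K,S(t)]\|_F+\|[K,S'(t)]\|_F\le\eta$ on $[-1,1]$, then
\[
\sup_{|t|\le T}\|[K,S(t)]\|_F\le C^PT^{P-2}\eta,\qquad T\ge1 .
\]
\end{lemma}

\begin{proof}
Let $\nu_1<\nu_2<\cdots$ be the positive eigenvalues of the Hermitian matrix $iK$, and $\nu_0=0$. Let $\Pi_l$ be its spectral projection for $[\nu_l,\infty)$. The complex conjugate $\overline\Pi_l$ is the projection for $(-\infty,-\nu_l]$, and
\begin{equation}\label{e:cake}
iK=\sum_l(\nu_l-\nu_{l-1})(\Pi_l-\overline\Pi_l).
\end{equation}
Fix $l$. Split $\mathbb C^P$ into the ranges $\mathcal V_+$ and $\mathcal V_-$ of $\Pi_l$ and $\overline\Pi_l$, and their orthogonal complement $\mathcal V_0$. Subscripts $d$ and $o$ denote the block diagonal and off-diagonal parts. Eigenvalues of $iK$ in different blocks differ by at least $\nu_l-\nu_{l-1}$, so
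\[
\|S(t)_o\|_F+\|S'(t)_o\|_F\le\eta_l:=\eta/(\nu_l-\nu_{l-1}),\qquad|t|\le1 .
\]
Define $Z(t)=e^{tA_d}S_de^{-tA_d}$, $X(t)=S(t)-Z(t)$ and $B(t)=[A_o,Z(t)]$. Then
\begin{equation}\label{e:X}
X'=[A,X]+B,\qquad B_d=0,\qquad X_o(t)=S(t)_o,\qquad X_d(0)=0 .
\end{equation}
The diagonal part, $X_d'=[A_d,X_d]+[A_o,X_o]_d$, gives $\|X_d\|_F\le C\eta_l$ on $[-1,1]$. The off-diagonal part then gives $\|B\|_F\le C\eta_l$ on $[-1,1]$.

The matrix $A_d$ is real and skew. Choose an orthonormal basis adapted to the blocks, with $A_de_p=i\alpha_pe_p$, such that the basis of $\mathcal V_-$ is conjugate to that of $\mathcal V_+$. Write $r\sim p$ for indices in the same block. For $p\not\sim q$,
\[
B_{pq}(t)=\sum_{r\sim q}A_{pr}S_{rq}e^{it(\alpha_r-\alpha_q)}-\sum_{r\sim p}S_{pr}A_{rq}e^{it(\alpha_p-\alpha_r)} .
\]
If one of the two blocks is $\mathcal V_0$, there are at most $P-1$ terms, and those with $r=q$ and $r=p$ share the frequency $0$. Otherwise there are at most $P$ terms, and two of them vanish: the one with $e_r=\overline e_p$ in the first sum and the one with $e_r=\overline e_q$ in the second. Indeed, $v^{\mathsf T}Av=0$ for every complex vector $v$.

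In both cases at most $P-2$ frequencies remain. So $B=0$ if $P=2$, and otherwise $\|B\|_F\le C^PT^{P-3}\eta_l$ on $[-T,T]$ by Tur\'an's lemma. Integrating \eqref{e:X} gives $\|S(t)_o\|_F\le\|X(t)\|_F\le C^PT^{P-2}\eta_l$ there. Finally, $\|[\Pi_l-\overline\Pi_l,S(t)]\|_F\le2\|S(t)_o\|_F$. Sum the at most $P$ terms of \eqref{e:cake}.
\end{proof}

\section{Proof of Theorem \ref{t:stab}}\label{a:stab}

\noindent{\bf Step 0: functional calculus.} Let $\cL X=HX+XH^*$, so that $E_j=2^{j\cL}\Gamma$, and let $\mathcal I=[2/\kappa,2-2/\kappa]$. For complex $w$, we have $\|e^{w\cL}\|\le\kappa^4\max_{t\in\mathcal I}|e^{wt}|$. Given $z\notin\mathcal I$, choose $|w|=1$ with $\Re(w(z-t))\ge\operatorname{dist}(z,\mathcal I)$ for all $t\in\mathcal I$. The formula $(z-\cL)^{-1}=w\int_0^\infty e^{-sw(z-\cL)}ds$ gives $\|(z-\cL)^{-1}\|\le\kappa^4/\operatorname{dist}(z,\mathcal I)$.

By Cauchy's formula and the resolvent identity, every $\phi$ holomorphic on a fixed neighborhood $\Omega$ of $\mathcal I$ satisfies
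\begin{equation}\label{e:calc}
\|\phi(\cL)\|\le C\sup_\Omega|\phi|,\qquad\|\phi(\cL)-\phi(\cL')\|\le C\|H-H'\|\sup_\Omega|\phi| ,
\end{equation}
where primed objects belong to $\Theta'$. Now $\Gamma=\chi(\cL)Q$, where $\chi(z)=\int|\widehat\psi(\xi)|^2|\xi|^{-1-z}d\xi$ is holomorphic near $\mathcal I$ and positive on it. Taking $\phi=1/\chi$ proves the bound on $Q-Q'$.

Let $\Delta=H-H'$ and $\rho=\|\Delta\|>0$. It suffices to prove \eqref{e:stab} with $d(\Theta,\Theta')$ replaced by an arbitrary $\delta>d(\Theta,\Theta')$. We may assume that $\ell=\log(\rho/\delta)$ exceeds a large constant, since the claim is trivial otherwise.\\

\noindent{\bf Step 1: from octaves to derivatives.} Put $F_j=\cL^j\Gamma$. We claim that, for some constant $\alpha\in(0,1]$,
\begin{equation}\label{e:der}
\|F_j-F'_j\|\le C^{j+1}\rho\,\eta\quad(j\ge0),\qquad\eta:=\min\{e^{-\alpha\ell},C^Pe^{-\ell}\}.
\end{equation}
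For a polynomial $\pi(u)=\sum b_lu^l$, let $|\pi|=\sum16^l|b_l|$. This norm is submultiplicative, and
\[
\|\pi(2^{\cL})\Gamma-\pi(2^{\cL'})\Gamma'\|\le|\pi|\,\delta .
\]
The function $\phi_j(u)=(\log_2u)^j$ is holomorphic and bounded by $C^j$ on $|u-5/2|\le9/4$. Let $\pi_{j,n}$ be its Taylor polynomial at $5/2$ of degree less than $n$. Then
\begin{equation}\label{e:tay}
|\pi_{j,n}|\le C^{j+n},\qquad\sup_{|u-5/2|\le2}|\phi_j(u)-\pi_{j,n}(u)|\le C^{j+1}(8/9)^n .
\end{equation}
Apply \eqref{e:calc} to $z\mapsto(\phi_j-\pi_{j,n})(2^z)$, and use $\|\Gamma-\Gamma'\|\le\delta\le\rho$. This gives $\|F_j-F_j'\|\le C^{j+1}\rho\,((8/9)^n+C^ne^{-\ell})$. The choice $n=\lceil c\ell\rceil$ proves the first bound in \eqref{e:der}.

For the second, let $u_q^*$ and $u_p'^*$ be rows of $W^{-1}$ and $W'^{-1}$. Since $(\cL X)u_q=(H+h_q)Xu_q$, the vector $(\phi(\cL)\Gamma)u_q$ depends only on the $P$ values $\phi(h_r+h_q)$. Likewise, $u_p'^*(\phi(\cL')\Gamma')$ depends only on the $P$ values $\phi(h_p'+h_r')$. Let $\pi$ interpolate $\phi_j$ at the at most $2P$ points $2^{h_r+h_q}$, $2^{h'_p+h'_r}$ of $[1,4]$. By Cauchy's formula, the divided differences of order $l$ are at most $C^{j+l+1}$, so Newton's form gives $|\pi|\le C^{j+P}$. Hence $|u_p'^*(F_j-F_j')u_q|\le C^{j+P}\delta$ for all $p,q$, which completes \eqref{e:der}.

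Since $\Delta F_j+F_j\Delta^*=F_{j+1}-F'_{j+1}-\cL'(F_j-F'_j)$, we obtain
\begin{equation}\label{e:lin}
\|\Delta F_j+F_j\Delta^*\|\le C^{j+1}\rho\,\eta,\qquad j\ge0 .
\end{equation}

\noindent{\bf Step 2: reduction to a commutator.} Use the notation of Appendix A with $G=\Gamma^{-1/2}H\Gamma^{1/2}$. Write $\Gamma^{-1/2}\Delta\Gamma^{1/2}=\Sigma+\lambda K$, with $\Sigma$ symmetric, $K$ skew and $\lambda\ge0$. The case $j=0$ of \eqref{e:lin} gives $\|\Sigma\|\le C\rho\eta$. As $\ell$ is large, it follows that $P\ge2$ and that we can normalize $\|K\|=1$, with $c\rho\le\lambda\le C\rho$.

Call an entire matrix function {\em small} if its $j$-th derivative at $0$ has norm at most $C^{j+1}\eta$ for all $j$. Smallness is preserved, with a new constant, by sums, differentiation, integration from $0$, and multiplication by $X$ or $e^{tX}$ with $\|X\|\le C$. By \eqref{e:lin}, $[K,e^{tG}e^{tG^*}]$ is small. Let $K_s$ and $K_a$ be the symmetric and skew parts of $e^{t\cD}K$. Then
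\[
2K_s=e^{-tG}[K,e^{tG}e^{tG^*}]e^{-tG^*},\qquad K_s'=\cA K_s+\cS K_a,\qquad K_a'=\cA K_a+\cS K_s .
\]
These identities show in turn that $K_s$, $\cS K_a$ and $K_a-e^{t\cA}K$ are small. Therefore
\begin{equation}\label{e:f}
f(t):=\cS e^{t\cA}K=e^{-tA}[K,S(t)]e^{tA}\quad\text{is small.}
\end{equation}

\noindent{\bf Step 3: the bound $\|\cD K\|\ge cx$.} We use twice that $\|e^{is\cD}K-K\|\le C_0|s|\,\|\cD K\|$ for real $s$.

(a) Suppose $g=\gap(H)>0$. Fix a probability density $\varphi$ with finite first moment whose Fourier transform vanishes outside $(-1,1)$. The matrix $K_0=\int\varphi(s)e^{i(s/g)\cD}K\,ds$ is the diagonal part of $K$ in the real eigenbasis of $G$. It thus has real eigenvalues, and $\|K-K_0\|\le C\|\cD K\|/g$. But $i$ is an eigenvalue of $K$, so the Bauer--Fike theorem gives $1\le C\|K-K_0\|$. Hence $\|\cD K\|\ge cg$.

(b) Let $G_1=\Gamma^{-1/2}H'\Gamma^{1/2}$. The function $U(s)=e^{-isG_1}e^{isG}$ is bounded by $C$ on $\R$. Take a unit vector $v$ with $iKv=v$. Then
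\[
\frac d{ds}\big(e^{-\lambda s}U(s)v\big)=ie^{-\lambda s}U(s)\big(e^{is\cD}(\Sigma+\lambda K)-\lambda K\big)v .
\]
Integration over $[0,\infty)$ gives $1\le C(\|\Sigma\|+\|\cD K\|)/\lambda$. Since $\|\Sigma\|/\lambda\le C\eta$ and $\ell$ is large, $\|\cD K\|\ge c\rho$.\\

\noindent{\bf Step 4: an upper bound on $\|\cD K\|$.} Let $n=P-1$. We claim that, for some constant $b_0>0$,
\begin{equation}\label{e:up}
\|\cD K\|\le C\max_{1\le k\le n}e^{-b_0k-\ell/k}.
\end{equation}
First, \eqref{e:f} says that $\|\cS\cA^{k-1}K\|\le C^k\eta$. So Lemma~\ref{l:kol} gives
\begin{equation}\label{e:free}
\|\cD K\|\le C\sup_{k\ge1}e^{-ak-\alpha\ell/k}\le Ce^{-2\sqrt{a\alpha\ell}} .
\end{equation}
Next, by \eqref{e:f}, Lemma~\ref{l:tur} and $\eta\le C^Pe^{-\ell}$, there is $C_1\ge1$ such that, for all $T\ge1$,
\[
\sup_{|t|\le(2C_0+1)T}\|f(t)\|\le\frac\zeta{PT},\qquad\zeta:=(C_1T)^ne^{-\ell}.
\]
Let $\varphi$ now be the density of $\sum_{l\ge1}U_l/(2l^2)$, with $U_l$ independent and uniform on $[-1,1]$. It is supported in $[-1,1]$, and $\|\varphi^{(k)}\|_{L^1}\le2^kk!^2$. Put $X=\int\varphi(u)e^{Tu\cA}K\,du$. Then $\|X\|\le1$ and $\|K-X\|\le T\|\cA K\|$. Integration by parts gives $\|\cS\cA^{k-1}X\|\le(2k^2/T)^k\zeta$.

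Lemma~\ref{l:kol} applied to $X$, and Lemma~\ref{l:ell} applied to $K-X$ with $\tau=2C_0T$, yield
\[
\|\cA X\|\le\frac CT\sup_{k\ge1}e^{-ak/2}\zeta^{1/k},\qquad\|\cA(K-X)\|\le\frac12\|\cA K\|+\frac{C\zeta}T .
\]
Also $\|\cS K\|\le\zeta/T$. Consequently, whenever $T\ge1$ and $\zeta\le1$,
\begin{equation}\label{e:dim}
\|\cD K\|\le CT^{-1}\exp\big(-\sqrt{2a\log(1/\zeta)}\big).
\end{equation}

Take $b_0=a\alpha/2$. If $\ell\ge b_0n^2+n\log C_1$, choose $T\ge1$ so that $\zeta=e^{-b_0n^2}$. Then $T^{-1}=C_1e^{b_0n-\ell/n}$. Since $\sqrt{2ab_0}\ge2b_0$, \eqref{e:dim} gives \eqref{e:up} with $k=n$. Otherwise, $k=\min\{n,\lceil\sqrt{\ell/b_0}\,\rceil\}$ satisfies $b_0k+\ell/k\le2\sqrt{b_0\ell}+b_0+\log C_1$, and \eqref{e:up} follows from \eqref{e:free}.\\

\noindent{\bf Step 5: conclusion.} By Steps 3 and 4, $x\le Ce^{-b_0k}(\delta/\rho)^{1/k}$ for some $1\le k\le P-1$. Hence
\[
\rho\le C^ke^{-b_0k^2}x^{-k}\delta\le C'x\,e^{-b_0(k+1)^2/8}x^{-(k+1)}\delta .
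\]
This is \eqref{e:stab} with $b=b_0/8$. \hfill$\Box$

\section{Proof of the upper bounds}\label{a:up}

\noindent{\bf Stochastic error.} The stationary sequence $D(0,\cdot)$ has spectral density of norm at most $C$. Indeed, $|\widehat\psi(\xi)|\le C\min(1,\xi^2)$, while $|\xi|^{-1}\||\xi|^{-H}\|^2\le C\max(|\xi|^{-3},|\xi|^{-1-2/\kappa})$.

For a unit vector $u$, the centered average of $n$ consecutive values of $(u^*D(0,k))^2$ therefore has the law of $n^{-1}\sum_{l\le n}\lambda_l(\xi_l^2-1)$, with $\xi_l$ independent standard normal and $0\le\lambda_l\le C$. Apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^P$ points \cite[Chapters 2 and 4]{Ver}. With probability at least $1-2e^{-t}$, the sample covariance is then within $C(\sqrt{(P+t)/n}+(P+t)/n)$ of $\Gamma$. Since $D(j,\cdot)$ has the law of $2^{jH}D(0,\cdot)$,
\begin{equation}\label{e:conc}
\E\|\widehat E_j-E_j(\Theta)\|^2\le C16^j\Big(\frac P{n_j}+\frac{P^2}{n_j^2}\Big)\le C64^j\frac PN,\qquad j\le J .
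\end{equation}
Thus $\E V_N(\Theta)^2\le CP/N$ and $\E C_N(\Theta)\le CP^2/N$.

The octaves $j>J$ contribute at most $C/N$ to $d$, so $d(\widehat\Theta,\Theta)\le V_N(\widehat\Theta)+V_N(\Theta)+C/N$. By construction, $V_N(\widehat\Theta)\le V_N(\Theta)+(P/N)^{1/4}$. We also have $V_N(\widehat\Theta)\le C_N(\Theta)^{1/2}$. To see this, note that $V_N^2\le C_N$, and that $C_N(\widehat\Theta)\le C_N(\Theta)$ if $\Theta$ is feasible in \eqref{e:est}, while $V_N(\widehat\Theta)\le V_N(\Theta)$ if it is not. Therefore
\begin{equation}\label{e:d}
\bar d:=\E d(\widehat\Theta,\Theta)\le C\min\{(P/N)^{1/4},P/\sqrt N\}.
\end{equation}

\noindent{\bf Theorem \ref{t:mix}.} Theorem~\ref{t:stab} and \eqref{e:d} give $\E\|\widehat\Theta-\Theta\|\le Cg\,m_b(P,g)P/\sqrt N$. Let $k$ attain the maximum in $m_b(P,g)$. Either $k=P$, or comparison with $k+1$ gives $P\le1/g\le e^{b(2k+1)}$. In both cases $P\le Ce^{bk^2/2}$, so $Pm_b\le Cm_{b/2}$. This proves the bound for $\widehat\Theta$.

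Now let $H'$ be any real matrix with $\|H'-H\|\le g/(4\kappa^2)$. On each circle $|z-h_p|=g/2$, we have $\|(z-H)^{-1}\|\le2\kappa^2/g$. By a Neumann series, $H'$ has exactly one eigenvalue inside each circle, necessarily real. The corresponding Riesz projections of $H$ and $H'$ differ by at most $C\|H'-H\|/g$. Applying them to $w_p$ gives
\begin{equation}\label{e:vec}
\err(W',W)\le C\|H'-H\|/g .
\end{equation}
For larger $\|H'-H\|$, this holds for any choice of $W'$, because $\err\le1$. The bound for $\widehat W$ follows.\\

\noindent{\bf Theorem \ref{t:cons}.} In \eqref{e:stab}, $x$ may be replaced by the smaller number $\|H-H'\|$. This gives $\|\Theta-\Theta'\|\le C\max_{k\le P}e^{-bk}d(\Theta,\Theta')^{1/k}$. By Jensen's inequality,
\[
\E\|\widehat\Theta-\Theta\|\le C\sum_{k\le P}e^{-bk}\bar d^{\,1/k}\le C\max_{k\le P}e^{-bk/2}\bar d^{\,1/k}.
\]
If $2k\le P$, the first bound in \eqref{e:d} controls the $k$-th term by the term of index $2k$ in $R_{b/4}$. If $2k>P$, use the second bound and $P^{1/(2k)}\le2$. So the risk is at most $CR_{b/4}(P,N)$. Finally, $R_a\le\exp(-\sqrt{2a\log(N/P)})\to0$ as $P/N\to0$.\\

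\noindent{\bf Proposition \ref{p:sdp}.} We may assume that $N/P$ is large, and take $\check H=0$ otherwise. Let $n=\lfloor c\log(N/P)\rfloor\le J$. Write $\pi_{j,n}(u)=\sum_lb_{jl}u^l$ and put $\widehat F_j=\sum_lb_{jl}\widehat E_l$. By \eqref{e:calc} and \eqref{e:tay}, for some constant $C_2\ge1$,
\[
\|\widehat F_j-F_j\|\le C_2^{j+1}\delta,\qquad\delta:=(8/9)^n+C^nV_N(\Theta).
\]
For small $c$, $\E\delta\le C(P/N)^{c'}$. Define $\check H$ by the semidefinite program
\[
\min_{\|X\|\le\kappa^2}\ \max_{j\le n}\ C_2^{-j}\|X\widehat F_j+\widehat F_jX^*-\widehat F_{j+1}\| .
\]
Comparison with $X=H$ shows that $\Delta=H-\check H$ satisfies $\|\Delta F_j+F_j\Delta^*\|\le C^{j+1}\delta$ for $j\le n$. The same holds for $j>n$, since then $(9/8)^j\delta\ge1$. This implies \eqref{e:lin}. Steps 2, 3(a), 4 and 5 of Appendix~\ref{a:stab} use nothing else about $\Delta$. They give $\|\Delta\|\le Cg\,m_b(P,g)\delta$, and we take expectations. \hfill$\Box$

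\section{Proof of the lower bounds}

The construction starts from the classical solution of a rank-one Lyapunov equation by a Cauchy matrix. Write $\cL_MX=MX+XM^*$.

\begin{lemma}\label{l:pair}
There is an absolute $\theta\in(0,1/10)$ with the following property. For each $k\ge1$ there are real $k\times k$ matrices $M$ and $K$, with $\|K\|=1$, such that for $0<s\le\theta$ and $M'=M+s\theta^{2k}K$:
\begin{enumerate}
\item[i)] each of $M$, $M'$ has norm at most $1$, eigenvalues in $(0,1)$ at least $\theta^{2k}$ apart, and an eigenvector matrix $V$ with $\|V\|,\|V^{-1}\|\le2$;
\item[ii)] $\cL_M^jI=\cL_{M'}^jI$ for $0\le j<k$;
\item[iii)] if $k\ge2$, the eigenvectors of $M$ and $M'$ for their smallest eigenvalues make an angle whose sine is at least $cs$.
\end{enumerate}
\end{lemma}

\begin{proof}
All $O(\cdot)$ terms are uniform in $k$. Let $\mu_p=\theta^{2p}$ and $B_{pq}=2\sqrt{\mu_p\mu_q}/(\mu_p+\mu_q)$. Since $B_{pp}=1$ and $B_{pq}\le2\theta^{|p-q|}$, we have $B=I+O(\theta)$. Put
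\[
M=B^{-1/2}\diag(\mu_p)B^{1/2},\qquad v=B^{-1/2}(\sqrt{\mu_p})_p,\qquad\text{so that}\quad\cL_MI=2vv^* .
\]
For $k=1$, take $K=1$. For $k\ge2$, the vectors $M^jv$, $0\le j\le k-3$, are independent by the Vandermonde determinant. Let $\mathcal P$ be the plane orthogonal to them. Let $K$ act as a quarter turn on $\mathcal P$ and as $0$ on $\mathcal P^\perp$.

For $1\le j\le k-2$, the matrix $\cL_M^jI$ is a combination of the $(M^pv)(M^qv)^*$ with $p+q=j-1$. Thus $[K,\cL_M^jI]=0$ for $0\le j\le k-2$. Since $\cL_{M'}X=\cL_MX+s\mu_k[K,X]$, ii) follows by induction.

If $z\in\mathcal P$ and $y=B^{-1/2}z$, then $\sum_py_p\sqrt{\mu_p}\,\pi(\mu_p)=0$ for every polynomial $\pi$ of degree at most $k-3$. Consider the Lagrange polynomial of the node $\mu_p$ among $\mu_1,\dots,\mu_{k-2}$. At $\mu_{k-1}$ and $\mu_k$, it is bounded by $\prod_{q\le k-2,\,q\ne p}\mu_q/|\mu_p-\mu_q|\le2$. Hence $|y_p|\le2\theta^{k-1-p}(|y_{k-1}|+|y_k|)$ for $p\le k-2$. So $\mathcal P$ is within $O(\theta)$ of the span of the last two coordinate vectors, and
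\[
F:=B^{1/2}KB^{-1/2}=\pm(e_{k-1}e_k^*-e_ke_{k-1}^*)+O(\theta).
\]

For every $k\ge1$, $B^{1/2}M'B^{-1/2}=\diag(\mu_p)+s\mu_kF$ with $\|F\|\le2$. By Bauer--Fike and continuity, this matrix has exactly one eigenvalue $\mu_p'$ within $2\theta\mu_k$ of each $\mu_p$, and it is real. As $|\mu_q-\mu'_p|\ge\mu_p/2$ for $q\ne p$, a unit eigenvector is $x_p=e_p+O(\theta\mu_k/\mu_p)$. These errors sum to $O(\theta)$, which proves i).

Row $k-1$ of the eigenvector equation for $x_k$ gives
\[
|(x_k)_{k-1}|=\frac{s\mu_k|(Fx_k)_{k-1}|}{\mu_{k-1}-\mu_k'}\ge\frac{s\theta^2}2 .
\]
The map $B^{-1/2}$ changes sines by a bounded factor, so iii) follows.
\end{proof}

\noindent{\bf Kullback--Leibler divergence.} Let $0<\epsilon\le1/16$. Consider the $k$-variate OfBm's with $Q=I$ and Hurst matrices $\frac12I+\epsilon M$ and $\frac12I+\epsilon M'$. Put $\Phi_M(t)=e^{t\cL_M}I$. The increments of the first process have spectral density
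\[
f_M(\xi)=|e^{i\xi}-1|^2\sum_{l\in\mathbb Z}\frac{\Phi_M(-\epsilon\log|\xi+2\pi l|)}{(\xi+2\pi l)^2},\qquad|\xi|\le\pi .
\]
By i), the term $l=0$ shows that $f_M,f_{M'}\ge cI$. By ii) and the bound $\|\cL_M^jI-\cL_{M'}^jI\|\le s4^j$,
\[
\|\Phi_M(\epsilon t)-\Phi_{M'}(\epsilon t)\|\le s\sum_{j\ge k}\frac{(4\epsilon|t|)^j}{j!}\le s(16\epsilon)^ke^{|t|/4}.
\]
Hence $\|f_M(\xi)-f_{M'}(\xi)\|\le Cs(16\epsilon)^k|\xi|^{-1/4}$.

Let $T,T'\ge cI$ be the covariance matrices of $N$ consecutive increments. The sum of the two divergences between the laws of the samples is $\frac12\operatorname{tr}(T^{-1}(T'-T)T'^{-1}(T'-T))$. By Parseval's identity, each divergence is therefore at most
\begin{equation}\label{e:kl}
C\|T-T'\|_F^2\le CN\int_{-\pi}^\pi\|f_M-f_{M'}\|_F^2\,d\xi\le C_3Nks^2(16\epsilon)^{2k}.
\end{equation}
Fix $a_1$ so large that $16\theta^{-2k}\le e^{a_1k}$ and $C_3k(16\theta^{-2k})^{2k}\le e^{2a_1k^2}$ for all $k\ge1$.\\

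\noindent{\bf Theorem \ref{t:mix}.} Let $k$ attain the maximum in $m=m_{a_1}(P,g)$. If the constant $c$ in the hypothesis is small, then $Pg\le1/4$ and $g<e^{-3a_1}$, so that $k\ge2$. Comparison with $k-1$ gives $g\le e^{-a_1(2k-1)}$. Thus $\epsilon=g\theta^{-2k}\le1/16$.

Append to both processes the same $P-k$ independent components, with exponents $\frac12-lg$, $1\le l\le P-k$, keeping $Q=I$. Both parameters then lie in $\Xi_P(g)$. Take $s=\theta\min\{1,m/\sqrt N\}$. By \eqref{e:kl}, the divergence is at most $Ns^2/m^2\le\theta^2$. The two Hurst matrices are at distance $gs$, and by iii) the mixing matrices are at distance at least $cs$ for $\err$. Pinsker's inequality and Le Cam's two-point bound \cite[Chapter 2]{Tsy} give both claims.\\

\noindent{\bf Theorem \ref{t:cons}.} Fix $k\le P$ and let $n=\lfloor P/k\rfloor$, $s=\theta$ and $\epsilon=c_1(P/N)^{1/(2k)}$. By a volume argument, there is a nonempty set $\mathcal U$ of unit vectors of $\R^n$, with pairwise inner products in $[-\frac12,\frac12]$, such that $\log(|\mathcal U|+1)\ge cn$. Take $Q=I$ and, padding with zeros to size $P$,
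\[
H_0=\tfrac12I+\epsilon\,M\otimes I_n,\qquad H_u=H_0+\epsilon\theta^{2k+1}K\otimes uu^*,\quad u\in\mathcal U .
\]
These $|\mathcal U|+1$ matrices are at least $\epsilon\theta^{2k+1}/2$ apart. After an orthogonal change of basis, $H_u$ is obtained from $H_0$ by replacing one block $M$ with $M'$. So all these parameters lie in $\Xi_P$. By \eqref{e:kl}, the divergence from $H_u$ to $H_0$ is at most
\[
C_3kP(16c_1)^{2k}\le2C_3k^2(16c_1)^{2k}n\le\tfrac1{16}\log(|\mathcal U|+1)
\]
for small $c_1$. Use Fano's inequality if $|\mathcal U|\ge2$, and Pinsker's if $|\mathcal U|=1$ \cite[Chapter 2]{Tsy}. Under one of the hypotheses, any estimator errs by at least $\epsilon\theta^{2k+1}/4$ with probability at least $1/4$. Maximizing over $k$ gives the lower bound. Since $R_{a_1}\ge e^{-a_1}\sqrt{P/N}$, uniform consistency forces $P/N\to0$. \hfill$\Box$

\section{Proof of Theorem \ref{t:clt}}

Fix $j_0$ and group the coefficients of the octaves $j\le j_0$ into time blocks of length $2^{j_0}$. The blocks form a stationary Gaussian vector sequence with bounded spectral density, hence with square summable covariances. For such sequences, normalized sums of square integrable functions of Hermite rank at least $2$ are asymptotically normal \cite[Theorem 4]{Arc}. Therefore $\sqrt N(\widehat E_j-E_j(\Theta))_{j\le j_0}$ converges in law to $(Z_j)_{j\le j_0}$, whose covariance follows from Isserlis' formula. For wavelets, this is \cite[Theorem 3.1]{AD1}.

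Let $\Pi_J$ be the projection of $\mathbb H$ onto the octaves $j\le J$, and let $\widehat{\mathbf E}=(\widehat E_j)_{j\le J}$, extended by zeros. By \eqref{e:conc}, the octaves beyond $j_0$ contribute $O(4^{-j_0})$ to the mean squared norm of $\mathbf Z_N=\sqrt N\,\Pi_J(\widehat{\mathbf E}-\mathbf E(\Theta))$, uniformly in $N$. Hence $\mathbf Z_N\stackrel d\to\mathbf Z$ in $\mathbb H$.

The eigenvalues are simple and the bounds are strict, so $\Theta$ is interior to $\Xi_P$. Near $\Theta$, the first two derivatives of $E_j$ are $O((1+j)^24^j)$, so $\mathbf E$ is continuously differentiable. Theorem~\ref{t:stab} gives $\|\Theta'-\Theta\|=O(\|\mathbf E(\Theta')-\mathbf E(\Theta)\|_{\mathbb H})$. Thus $\Lambda$ is injective.

Any minimizer of $C_N$ over $\Xi_P$ has $V_N\le C_N(\Theta)^{1/2}=O_{\mathbb P}(N^{-1/2})$. With probability tending to $1$, it is therefore feasible in \eqref{e:est}, and $\widehat\Theta$ minimizes $C_N$ over all of $\Xi_P$. By Theorem~\ref{t:cons}, $\widehat\Theta$ is consistent. So, with probability tending to $1$, it is interior and solves
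\[
D\mathbf E(\widehat\Theta)^*\,\Pi_J\big(\widehat{\mathbf E}-\mathbf E(\widehat\Theta)\big)=0 .
\]
We have $D\mathbf E(\widehat\Theta)=\Lambda+o_{\mathbb P}(1)$ and $\mathbf E(\widehat\Theta)-\mathbf E(\Theta)=(\Lambda+o_{\mathbb P}(1))(\widehat\Theta-\Theta)$. Moreover $\Pi_J\Lambda\to\Lambda$, because $\Lambda$ has finite rank. It follows that
\[
(\Lambda^*\Lambda+o_{\mathbb P}(1))\sqrt N(\widehat\Theta-\Theta)=\Lambda^*\mathbf Z_N+o_{\mathbb P}(1),
\]
and Slutsky's lemma concludes the proof. \hfill$\Box$

\end{document}
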